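# Prior Probability Adjustment without Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the class distribution changes after training, the standard correction multiplies each predicted probability by the ratio of the new class prior to the old one and renormalizes. This is prior probability adjustment (PPA). Its usual justification requires a calibrated classifier. This paper determines what can be guaranteed without one.

For log loss, PPA never increases expected loss under prior probability shift if and only if the classifier is *adjusted*, meaning that its average prediction equals the training class distribution. Every adjusted classifier, however poor, gains at least as much from PPA as the Bayes optimal classifier does. When the new class distribution is misestimated, the exact worst-case harm and the exact set of harmless estimates are found.

Log loss is the only proper scoring rule for which being adjusted is enough. A guarantee for all rules at once is equivalent to calibration, and for a bounded rule such as Brier score no finite set of calibration tests is enough.

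Finally, PPA is replaced by an arbitrary correction which sees only one prediction and the two class distributions. For a bounded rule, every such correction except the identity harms some adjusted classifier. The rules which admit a nontrivial harmless correction for every shift are characterized by a growth condition, and for all of them a correction is constructed as a convex minimization task.

**Keywords:** dataset shift, prior probability shift, probabilistic classification, calibration, adjustment, proper scoring rules, Bregman divergence

## 1 Introduction

A probabilistic classifier outputs a probability for each of $k$ classes. These probabilities reflect how common the classes were during training, so they go out of date when a disease spreads, or when a model trained on rebalanced data is deployed.

The thesis [Heiser, 2018] compares two ways of correcting for this. The first is its bounded general adjustment (BGA), which projects a batch of test predictions onto those whose average is the new class distribution. There is a version of BGA for each proper scoring rule, and it cannot increase the loss of any classifier. However, it needs the whole batch, and its guarantee needs the exact class distribution.

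The second is prior probability adjustment (PPA), which reweights each prediction separately and needs no batch. PPA is exactly right for a Bayes optimal classifier. The thesis notes that it can damage a poor classifier, and leaves its effect on ordinary classifiers unresolved. Yet in the thesis's experiments on prior probability shift, PPA held up better than BGA once the class distribution was misestimated.

This raises several questions. Which classifiers is PPA guaranteed to help? What happens when the new class distribution is wrong? Does the answer depend on the scoring rule? Is there a version of PPA for every proper scoring rule, as there is of BGA?

This paper answers all four. The property that matters is the thesis's own notion of being adjusted, required *before* the shift instead of after it. It makes PPA safe for log loss and for no other rule. A safe replacement for PPA exists exactly for the rules which are, in a precise sense, as steep as log loss near the boundary of the simplex.

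In Section 2, the setting and earlier work are reviewed. In Section 3, safety is defined and reduced to a pointwise inequality. In Section 4, PPA is analyzed for log loss, and in Section 5 for the other rules. In Section 6, replacements for PPA are characterized and constructed. Section 7 concludes.

## 2 Shift and Its Correction

In Section 2.1, the notation is fixed. In Section 2.2, the known guarantees for PPA are summarized.

### 2.1 Prior Probability Shift

Let $\Delta\subset\mathbb R^k$ be the probability simplex, $k\ge2$, with vertices $e_1,\dots,e_k$ and relative interior $\Delta^\circ$. The features are $X$ and the label $Y$ is one-hot. For a vector $x$, write $x_Y=\langle x,Y\rangle$. The prediction $S\in\Delta^\circ$ is a function of $X$.

The training class distribution $\rho\in\Delta^\circ$ is fixed throughout. A statement about all classifiers ranges over all training distributions of $(S,Y)$ with this class distribution. A plain $\mathbb E$ is an expectation under the training distribution.

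Under prior probability shift, the class distribution becomes $\pi\in\Delta^\circ$ while $\mathbb P(X\mid Y)$ is unchanged. With the weights $w_j=\pi_j/\rho_j$, this means

$$\mathbb E_{test}[\,\cdot\,]=\mathbb E[\,w_Y\,\cdot\,].$$

Every positive vector is proportional to the weights of exactly one $\pi$.

**Definition 1** (Prior Probability Adjustment [Elkan, 2001, Saerens et al., 2002]). *PPA with positive weights $w$ is the map*

$$\beta_w(s)=\frac{(w_1s_1,\dots,w_ks_k)}{\langle w,s\rangle}.$$

**Definition 2** (Adjusted and Calibrated Classifiers [Kull and Flach, 2015]). *A classifier is adjusted if $\mathbb E[S]=\rho$, and calibrated if $\mathbb E[Y\mid S]=S$.*

Both properties refer to the training distribution, and calibration is meant in the strong sense, conditioning on the whole vector $S$. Being adjusted is far weaker, since it consists of only $k-1$ equations. The gradient of expected log loss with respect to the biases of a softmax layer is $\mathbb E[S-Y]$, so fitting these biases to the training distribution is enough.

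### 2.2 Earlier Guarantees

Existing analyses of PPA go through calibration. A calibrated classifier is Bayes optimal for the feature $S$, so the argument of [Saerens et al., 2002] applies to it. In [Podkopaev and Ramdas, 2021] and [Sun et al., 2023], the classifier is first recalibrated by binning, and the error remaining after reweighting is bounded. For the related task of estimating $\pi$ by maximum likelihood, [Garg et al., 2020] prove consistency under calibration and an identifiability condition, and show that class-by-class calibration is insufficient.

There is also evidence that the average prediction matters. In [Alexandari et al., 2020], calibration methods with class-specific biases worked best in experiments. That paper also shows that, without shift, the EM estimate of $\pi$ stays at the assumed training prior exactly when this prior is the average prediction. In [Šipka et al., 2022], using the average prediction as the training prior usually gave the best accuracy. To our knowledge, none of these works guarantees that PPA reduces the loss of a classifier which is far from calibrated.

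Guarantees without calibration are given in [Kull and Flach, 2015, Heiser, 2018, Heiser et al., 2019], but the procedures there are fitted to the test predictions.

## 3 Loss and Gain

In Section 3.1, the loss functions are recalled. In Section 3.2, the lemma behind most of the later results is proved.

### 3.1 Bregman Loss Functions

As in [Heiser, 2018], proper scoring rules are represented by Bregman divergences, with the prediction as the first argument.

**Definition 3** (Bregman Loss Function (BLF)). *Let $\phi:\Delta\to\mathbb R$ be continuous, strictly convex, and differentiable on $\Delta^\circ$. For $s\in\Delta^\circ$ and $q\in\Delta$, let*

$$d(s,q)=\phi(q)-\phi(s)-\langle q-s,\nabla\phi(s)\rangle .$$

*The loss of $s$ on class $j$ is $d(s,e_j)$. The BLF is bounded if these losses are bounded.*

"Proper scoring rule" always means a BLF in this paper. Brier score has $d(s,q)=\|q-s\|^2$. Log loss has $\phi(s)=\sum_js_j\log s_j$ and $d(s,q)=\mathrm{KL}(q\|s)$. Two standard identities follow by expanding the definition:

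$$\sum_jq_j\,d(s,e_j)=d(s,q)+\sum_jq_j\phi(e_j)-\phi(q),\tag{1}$$

$$d(s,q)-d(a,q)=d(s,a)+\langle q-a,\nabla\phi(a)-\nabla\phi(s)\rangle .\tag{2}$$

The second is the three-point identity of [Chen and Teboulle, 1993], which also underlies BGA.

**Definition 4** (Blind Adjuster and Gain). *A blind adjuster is a measurable map $\alpha:\Delta^\circ\to\Delta^\circ$. It may depend on $\rho$, $\pi$ and $d$, but not on the classifier. Its gain on class $j$ and its expected gain are*

$$g_j(s)=d(s,e_j)-d(\alpha(s),e_j),\qquad G=\mathbb E_{test}[g_Y(S)].$$

Classifiers are assumed to have finite expected loss, so $G\in[-\infty,\infty)$ is well defined. From (1),

$$\sum_jq_jg_j(s)=d(s,q)-d(\alpha(s),q).\tag{3}$$

For PPA, taking $q=\beta_w(s)$ gives

$$\sum_jw_js_jg_j(s)=\langle w,s\rangle\,d(s,\beta_w(s)).\tag{4}$$

### 3.2 Safety and Certificates

Conditions between adjustment and calibration can be expressed with test functions, as in weighted calibration [Gopalan et al., 2022].

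**Definition 5** (Safety). *A test space $\mathcal H$ is a finite-dimensional linear space of measurable maps $h:\Delta^\circ\to\mathbb R^k$. A classifier passes $\mathcal H$ if $\langle h(S),Y-S\rangle$ is integrable with training mean zero for all $h\in\mathcal H$. Given $d$ and $\pi$, a blind adjuster is $\mathcal H$-safe if $G\geq0$ for every classifier passing $\mathcal H$. It is safe if $G\ge0$ for every adjusted classifier.*

Safety is the case where $\mathcal H$ consists of the constant maps. Calibration on a fixed finite set of bins is another example of a test space.

The next lemma says that safety can always be verified one prediction at a time. Its proof adapts the classical duality for moment problems [Kemperman, 1968].

**Lemma 6.** *A blind adjuster is $\mathcal H$-safe if and only if there is an $h\in\mathcal H$, called a certificate, such that*

$$w_jg_j(s)\ge\langle h(s),e_j-s\rangle\qquad\text{for all }s\in\Delta^\circ\text{ and all }j.$$

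*Proof.* Given a certificate, $G=\mathbb E[w_Yg_Y(S)]\ge\mathbb E\langle h(S),Y-S\rangle=0$.

For the converse, take a basis $h^1,\dots,h^m$ of $\mathcal H$. Let $D$ be the convex hull of the points

$$\tau(s,j)=\big(e_j,\ \langle h^1(s),e_j-s\rangle,\dots,\langle h^m(s),e_j-s\rangle\big).$$

For $z\in D$, let $W(z)$ be the infimum of $\sum_ip_iw_{j_i}g_{j_i}(s^i)$ over all finite convex combinations $z=\sum_ip_i\tau(s^i,j_i)$. Then $W:D\to[-\infty,\infty)$ is convex. The representations of $z_0=(\rho,0)$ are the finitely supported classifiers passing $\mathcal H$, so $W(z_0)\ge0$.

We check that $z_0$ lies in the relative interior of $D$. For any $s\in\Delta^\circ$, write $\rho=\varepsilon s+(1-\varepsilon)s'$ with $s'\in\Delta^\circ$ and $0<\varepsilon<1$. The calibrated classifier which outputs $s$ and $s'$ with these probabilities represents $z_0$, and gives positive weight to each $\tau(s,j)$. By averaging, any finitely many of the points $\tau(s,j)$ have positive weight in one representation of $z_0$. So every segment from a point of $D$ to $z_0$ extends beyond $z_0$ within $D$, as required.

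A convex function which is finite at a relative interior point of its domain has an affine minorant touching it there [Rockafellar, 1970, Theorems 7.2 and 23.4]. The first $k$ coordinates sum to one on $D$, so the constant term can be absorbed into their coefficients. This gives $c\in\mathbb R^k$ and $h\in\mathcal H$ with

$$w_jg_j(s)\ge c_j+\langle h(s),e_j-s\rangle,\qquad \langle c,\rho\rangle=W(z_0)\ge0 .$$

Average the first inequality with weights $s_j$, and use $g_j(s)\le d(s,e_j)$ and (1):

$$\langle c,s\rangle\le(\max_jw_j)\Big(\sum_js_j\phi(e_j)-\phi(s)\Big).$$

Letting $s\to e_l$ gives $c_l\le0$ for every $l$. Since $\langle c,\rho\rangle\ge0$, we get $c=0$. □

For ordinary safety, a certificate is a constant vector $\lambda$, and adding the same number to all its entries changes nothing. Rescaling $w$ only rescales the certificate, so unnormalized weights will be used when convenient.

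## 4 Adjusting for Log Loss

For log loss, the gain of PPA with weights $v$ is the bounded function

$$g_j(s)=\log v_j-\log\langle v,s\rangle.\tag{5}$$

In Section 4.1, the weights are correct. In Section 4.2, they come from an estimate.

### 4.1 A Known Class Distribution

Let $C=\mathbb E[Y\mid S]$ be the calibrated prediction and $Q=\mathbb E[Y\mid X]$ the Bayes optimal one. In [Kull and Flach, 2015], loss is decomposed along the chain $S,C,Q,Y$. The following theorem decomposes the gain of PPA along the same chain.

For $V$ in this chain, let $G(V)$ be the expected gain of $\beta_w$ applied to $V$, using (5) also on the boundary of $\Delta$. Let $\mathbb P_V$ be the measure with density $\langle w,V\rangle$ with respect to the training distribution. In particular, $\mathbb P_Y$ is the test distribution.

**Theorem 7.** *Let $d$ be log loss. If the classifier is adjusted, then for every $\pi$,*

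$$G(S)=\mathrm{KL}(\mathbb P_Y\|\mathbb P_S)=\mathrm{KL}(\mathbb P_C\|\mathbb P_S)+\mathrm{KL}(\mathbb P_Q\|\mathbb P_C)+\mathrm{KL}(\mathbb P_Y\|\mathbb P_Q).$$

*Moreover, $G(S)\ge G(C)\ge G(Q)\ge0$, and $G(S)>0$ whenever $\pi\ne\rho$. If the classifier is not adjusted, then $G(S)<0$ for some $\pi$ arbitrarily close to $\rho$.*

*Proof.* For an adjusted classifier, every $V$ in the chain has $\mathbb E\langle w,V\rangle=\langle w,\rho\rangle=1$. So $\mathbb P_V$ is a probability measure, and by (5),

$$G(V)=\mathbb E_{test}\log\frac{\langle w,Y\rangle}{\langle w,V\rangle}=\mathrm{KL}(\mathbb P_Y\|\mathbb P_V).$$

The measures $\mathbb P_Y$ and $\mathbb P_C$ agree on functions of $S$. Therefore

$$G(S)-G(C)=\mathbb E_{test}\log\frac{\langle w,C\rangle}{\langle w,S\rangle}=\mathrm{KL}(\mathbb P_C\|\mathbb P_S).$$

Likewise $\mathbb P_Y$ and $\mathbb P_Q$ agree on functions of $X$, so $G(C)-G(Q)=\mathrm{KL}(\mathbb P_Q\|\mathbb P_C)$.

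If $G(S)=0$, then $\langle w,S\rangle=w_Y$ almost surely. When $\pi\neq\rho$, this fails on a class of largest weight, because $S\in\Delta^\circ$.

Now suppose $\delta=\mathbb E[S]-\rho\ne0$. For small $t$, the numbers $w_j=1+t(\delta_j-\langle\delta,\rho\rangle)$ are the weights of a shift. The gain $\mathbb E[w_Y\log(w_Y/\langle w,S\rangle)]$ vanishes at $t=0$, and its derivative there is $\langle\delta,\mathbb E[Y-S]\rangle=-\|\delta\|^2$. So it is negative for small $t>0$. □

Thus, for log loss, PPA can only damage a classifier whose average prediction was already wrong. Overconfidence and poor ranking are never enough.

### 4.2 An Estimated Class Distribution

Suppose PPA is run with an estimate $\hat\pi\in\Delta^\circ$, so that its weights are $v_j=\hat\pi_j/\rho_j$. Let $\mathcal K$ be the set of row-stochastic $k\times k$ matrices $K$ with $\rho K=\rho$.

**Theorem 8.** *For log loss, the supremum over adjusted classifiers of the increase in expected test loss caused by $\beta_v$ is*

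$$\mathrm{KL}(\pi\|\hat\pi)-\min_{K\in\mathcal K}\mathrm{KL}(\pi\|\hat\pi K).$$

*Moreover, $\beta_v$ is safe if and only if, for all classes $j$ and $l$, the ratio $v_j/v_l$ lies between $1$ and $w_j/w_l$, endpoints included.*

*Proof.* Let $m_j=\mathbb E[S\mid Y=e_j]$, which the shift does not change, and let $K_{l,j}=\rho_jm_{j,l}/\rho_l$. Then $\rho K=\rho$, and the rows of $K$ sum to one because the classifier is adjusted. Also $(\hat\pi K)_j=\rho_j\langle v,m_j\rangle$. Jensen's inequality gives

$$G\ge\sum_j\pi_j\log\frac{v_j}{\langle v,m_j\rangle}=\mathrm{KL}(\pi\|\hat\pi K)-\mathrm{KL}(\pi\|\hat\pi).$$

For $K\in\mathcal K$ with positive entries, equality is attained by the adjusted classifier which outputs $(\rho_lK_{l,j}/\rho_j)_l$ on class $j$. Such matrices are dense in the compact set $\mathcal K$, as one can mix with the matrix whose rows all equal $\rho$. The right side is continuous on $\mathcal K$, so the formula follows.

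Put $b_j=w_j/v_j$. The condition on ratios says that $v_j>v_l$ implies $b_j\ge b_l$.

Suppose $\beta_v$ is safe, with certificate $\lambda$. By continuity, the certificate inequality for class $j$ also holds at $s=(1-t)e_j+te_l$. Dividing by $t$ and letting $t\downarrow0$ gives

$$b_j(v_j-v_l)\ge\lambda_j-\lambda_l.\tag{6}$$

Adding the same inequality with $j$ and $l$ exchanged gives $(b_j-b_l)(v_j-v_l)\ge0$, which is the condition.

Conversely, assume the condition. For $x\ge\min_iv_i$, let $b(x)=\max\{b_i:v_i\le x\}$, and set $\lambda_j=\int_{\min_i v_i}^{v_j}b(x)\,dx$. We have $b(x)\le b_j$ for $x<v_j$ and $b(x)\ge b_j$ for $x\ge v_j$, so (6) holds. Averaging (6) with weights $s_l$ gives

$$\langle\lambda,e_j-s\rangle\le w_j\Big(1-\frac{\langle v,s\rangle}{v_j}\Big)\le w_j\log\frac{v_j}{\langle v,s\rangle}.$$

So $\lambda$ is a certificate. □

Undercorrecting every pair of classes is therefore safe. This includes any $\hat\pi$ on the segment from $\rho$ to $\pi$. It also includes the tempered weights $v_j\propto w_j^{\gamma}$ of logit adjustment [Menon et al., 2021] when $0\le\gamma\le1$.

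The harm is always at most $\mathrm{KL}(\pi\|\hat\pi)$, which is of second order in the estimation error. For BGA the worst case is at least of first order. Indeed, any predictions $A\in\Delta$ with test average $\hat\pi$ have expected log loss at least

$$\mathbb E_{test}[1-A_Y]=\tfrac12\mathbb E_{test}\|A-Y\|_1\ge\tfrac12\|\hat\pi-\pi\|_1,$$

while the adjusted classifier $S=(1-\varepsilon)Y+\varepsilon\rho$ starts with arbitrarily small loss. This is consistent with the experiments in [Heiser, 2018, Section 5.2].

Approximate adjustment gives an approximate guarantee. For any classifier, Jensen's inequality gives $\mathbb E_{test}\log(\langle v,S\rangle/w_Y)\le\log\langle v,\mathbb E[S]\rangle$, and hence

$$G\ge-\mathrm{KL}(\pi\|\hat\pi)-\log\big(1+\langle v,\mathbb E[S]-\rho\rangle\big).$$

## 5 Other Scoring Rules

Theorem 7 does not carry over to Brier score. Table 1 shows a binary classifier which is adjusted and ranks its three groups correctly. When the positive class grows from 50% to 60%, PPA lowers its log loss and raises its Brier score.

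| $\mathbb P_{train}(S)$ | $C$ | $S$ | $\beta_w(S)$ |
|---|---|---|---|
| 0.4 | 0.15 | 0.1 | 1/7 |
| 0.2 | 0.30 | 0.5 | 3/5 |
| 0.4 | 0.95 | 0.9 | 27/29 |
| expected test log loss | | 0.4069 | 0.3968 |
| expected test Brier score | | 0.2491 | 0.2527 |

Table 1. A toy classifier. Probabilities refer to the positive class, and Brier score is summed over both classes.

In Section 5.1, a guarantee for all rules at once is considered. In Section 5.2, the rules are considered one at a time.

### 5.1 All Rules at Once

That calibration is sufficient is the classical argument for PPA. The following theorem shows that it is also necessary.

**Theorem 9.** *A classifier is calibrated if and only if PPA has $G\ge0$ for every $\pi$ and every bounded BLF. In that case $G\geq 0$ for unbounded BLFs as well.*

*Proof.* For a calibrated classifier, (4) gives $G=\mathbb E[\langle w,S\rangle d(S,\beta_w(S))]\ge0$.

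For the converse, let $\psi$ be smooth and homogeneous of degree one on the half-space $\Omega=\{x:\sum_jx_j>0\}$. Define

$$J_l(\psi)=\mathbb E\Big[\sum_jY_j\,S_l\,\partial_l\partial_j\psi(S)\Big].$$

Suppose first that $\psi$ is strictly convex on $\Delta$. By Euler's identity, it defines the bounded BLF $d(s,e_j)=\psi(e_j)-\partial_j\psi(s)$, and $\partial_j\psi$ is homogeneous of degree zero. Give class $l$ the weight $1+t$ and the other classes the weight $1$. Then $G$ is a positive multiple of

$$\mathbb E\Big[(1+tY_l)\sum_jY_j\big(\partial_j\psi(S+tS_le_l)-\partial_j\psi(S)\big)\Big].$$

This is nonnegative for $t$ of either sign and vanishes at $t=0$. So its derivative there, $J_l(\psi)$, is zero. An arbitrary $\psi$ becomes strictly convex on $\Delta$ after adding a large multiple of $\|x\|^2/\sum_jx_j$. By linearity, $J_l(\psi)=0$ for all $\psi$ and $l$.

Let $h:\Delta^\circ\to\mathbb R^k$ be smooth with compact support, and put $F_j(s)=\langle h(s),e_j-s\rangle$. Extend $F$ with degree zero to the positive orthant, and by zero to the rest of $\Omega$. Then $F$ is smooth and $\sum_lx_lF_l(x)=0$. Define

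$$\psi_l(x)=\int_0^\infty F_l(x+te_l)\,dt .$$

Since $F$ vanishes near the direction $e_l$, the integrand vanishes for large $t$, locally uniformly in $x$. So $\psi_l$ is smooth and homogeneous of degree one, with $\partial_l\psi_l=-F_l$. Differentiating $\sum_lx_lF_l=0$ gives

$$\sum_lx_l\,\partial_l\partial_j\psi_l=-\sum_lx_l\,\partial_jF_l=F_j .$$

Hence $\mathbb E\langle h(S),Y-S\rangle=\sum_lJ_l(\psi_l)=0$. As $h$ was arbitrary, $\mathbb E[Y\mid S]=S$. □

### 5.2 One Rule at a Time

One could still hope that being adjusted suffices for some other rule, perhaps one close to log loss. It does not, even if only small shifts are allowed.

**Theorem 10.** *If PPA is safe for $d$ for every $\pi$ in a neighbourhood of $\rho$, then $d$ is a positive multiple of log loss.*

*Proof.* Fix $\theta\in\mathbb R^{k-1}$, and for $t$ near zero let $w^t=(e^{t\theta_1},\dots,e^{t\theta_{k-1}},1)$. Let $g^t$ be the gain of $\beta_{w^t}$ and $\lambda^t$ a certificate. The slacks

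$$\sigma^t_j(s)=w^t_jg_j^t(s)-\langle\lambda^t,e_j-s\rangle$$

are nonnegative. By (4) and the differentiability of $\phi$,

$$\sum_js_j\sigma_j^t(s)=\langle w^t,s\rangle\,d(s,\beta_{w^t}(s))=o(t).$$

So $\sigma^t_j(s)=o(t)$ for each fixed $s$ and $j$.

By Alexandrov's theorem, the gradient of a differentiable convex function is differentiable almost everywhere [Rockafellar and Wets, 1998, Chapter 13]. Choose such a point $s^*\in\Delta^\circ$. By (2), $g^t_j(s^*)=O(t)$, and hence $\lambda_j^t-\lambda^t_k=O(t)$ for every $j$. Since $w_j^t=1+O(t)$, it follows that for every $s$,

$$g^t_j(s)-g^t_k(s)=\lambda_j^t-\lambda_k^t+o(t).\tag{7}$$

Use the log-odds $x_j=\log(s_j/s_k)$, $j<k$, as coordinates, and let $U_j(x)=\langle\nabla\phi(s),e_j-e_k\rangle$. In these coordinates PPA is the translation $x\mapsto x+t\theta$. By (2), the left side of (7) equals $U_j(x+t\theta)-U_j(x)$. Comparing (7) at $s$ and at $s^*$ gives

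$$U(x+t\theta)-U(x)=tM\theta+o(t),$$

where $M$ is the derivative of $U$ at the point corresponding to $s^*$. This holds for all $x$ and $\theta$, so $U(x)=Mx+U(0)$.

Now $U$ is the gradient of $\phi$ in the coordinates $s_1,\dots,s_{k-1}$. So $\phi$ is smooth, and its Hessian has entries $M_{i,j}/s_j+m_i/s_k$, where $m_i=\sum_lM_{i,l}$. The Hessian is symmetric, and the functions $1/s_1,\dots,1/s_k$ are linearly independent on $\Delta^\circ$. Therefore $M_{i,j}=0$ and $m_i=m_j$ for $i\ne j$, which means $M=cI$.

So $\phi(s)-c\sum_js_j\log s_j$ is affine, and $c>0$ by strict convexity. □

A practitioner using Brier score might respond by checking more than the average, for example calibration on a fine grid of bins. If $\pi$ is known beforehand, one test is enough, since by (4) the map $h_j(s)=w_jg_j(s)$ is a certificate. The next theorem shows that no finite list of tests works for all shifts.

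**Theorem 11.** *Let $d$ be a bounded BLF and $\mathcal H$ any test space. There are a class distribution $\pi$ and a classifier passing $\mathcal H$ for which PPA increases expected loss.*

*Proof.* Suppose not. For $r\geq2$, let $h^r\in\mathcal H$ be a certificate for the weights $(r,1,\dots,1)$.

Let $u$ be the uniform distribution on classes $2,\dots,k$, and let $s(x)=(xe_1+u)/(1+x)$ for $x>0$. PPA maps $s(x)$ to $s(rx)$. Put

$$L_1(x)=d(s(x),e_1),\qquad L_0(x)=d(s(x),u),\qquad F_r(x)=\tfrac1r\langle h^r(s(x)),e_1-u\rangle .$$

By (2) and the monotonicity of $\nabla\phi$ along the segment from $u$ to $e_1$, the function $L_1$ is strictly decreasing and $L_0$ is strictly increasing.

Note that $e_1-s(x)=(e_1-u)/(1+x)$ and $u-s(x)=-x(e_1-u)/(1+x)$. The certificate inequality for class $1$ gives the upper bound below. Its average over the other classes gives the lower bound, by (3):

$$(1+x)\,\frac{L_0(rx)-L_0(x)}{rx}\ \le\ F_r(x)\ \le\ (1+x)\big(L_1(x)-L_1(rx)\big).$$

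Three facts follow for $x\in(0,1]$.

1. The functions are uniformly bounded: $0\le F_r\le2\sup L_1$.
2. For fixed $r$, $F_r(x)\to0$ as $x\to0$, because $L_1$ is monotone and bounded.
3. For every $r\geq 2$, $F_r(1/r)\ge L_0(1)-L_0(1/2)>0$.

The $F_r$ span a space of dimension at most $\dim\mathcal H$. By the first fact, they converge uniformly on $(0,1]$ to some $F$ along a sequence $r_n\to\infty$. By the second, $F(x)\to0$ as $x\to0$. Then $F_{r_n}(1/r_n)\to0$, contradicting the third. □

## 6 Prior Adjustment Generalized

The failure of PPA for other rules is not yet an obstacle. Multiplicative adjustment can also increase Brier score, and the remedy in [Heiser, 2018] was to give each rule its own adjuster. In Section 6.1, this remedy is shown to be unavailable to blind adjusters when the loss grows slowly. In Section 6.2, it is carried out for every rule that allows it.

### 6.1 Slowly Growing Losses

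Let $\alpha$ be a safe blind adjuster with certificate $\lambda$. Dividing the certificate inequality by $w_j$ and applying (3) gives

$$d(s,q)\ \ge\ d(s,q)-d(\alpha(s),q)\ \ge\ B(s,q),\qquad B(s,q)=\sum_jq_j\,\frac{\lambda_j-\langle\lambda,s\rangle}{w_j}.\tag{8}$$

If all entries of $\lambda$ are equal, then $B=0$, and taking $q=s$ shows that $\alpha$ is the identity. Otherwise, (8) bounds $d$ from below near the boundary. The following lemma turns such a bound into growth of the loss.

**Lemma 12.** *Let $z\in\Delta$, $u\in\Delta^\circ$, $s_t=(1-t)z+tu$ and $\xi(t)=\phi(s_t)$. Suppose that $d(s_t,s_{Nt})\ge ct$ for some $N>1$, some $c>0$ and all small $t>0$. Then there is a $c'>0$ such that $-\xi'(t)$ and $\max_jd(s_t,e_j)$ are both at least $c'\log(1/t)$ for all small $t$.*

*Proof.* By convexity,

$$ct\le\xi(Nt)-\xi(t)-(N-1)t\,\xi'(t)\le(N-1)t\big(\xi'(Nt)-\xi'(t)\big).$$

So $\xi'$ drops by at least $c/(N-1)$ each time a small $t$ is divided by $N$. Since $\xi'$ is monotone, this gives the first bound. The second follows because $\xi$ is bounded and, by (1),

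$$\max_jd(s_t,e_j)\ge d(s_t,u)=\xi(1)-\xi(t)-(1-t)\xi'(t).\qquad\square$$

**Theorem 13.** *Suppose that for at least one $\pi$ there is a safe blind adjuster other than the identity. Then there is a class $l$ such that, for every $u\in\Delta^\circ$,*

$$\liminf_{t\downarrow0}\ \frac{\max_jd\big((1-t)e_l+tu,\ e_j\big)}{\log(1/t)}>0 .$$

*In particular, for a bounded BLF and any $\pi$, the identity is the only safe blind adjuster.*

*Proof.* The entries of the certificate are not all equal. Normalize it so that its smallest entry is $\lambda_l=0$, which gives $\langle\lambda,u\rangle>0$. Let $s_t=(1-t)e_l+tu$ and $N=2\max_jw_j/\min_jw_j$. By (8), for $t\le 1/N$,

$$d(s_t,s_{Nt})\ge\frac{Nt\langle\lambda,u\rangle}{\max_jw_j}-\frac{t\langle\lambda,u\rangle}{\min_jw_j}=\frac{t\langle\lambda,u\rangle}{\min_jw_j}.$$

Lemma 12 with $z=e_l$ completes the proof. □

For Brier score, leaving the simplex does not help. The proofs of Lemma 6 and Theorem 13 use the adjuster only through (3) and the positivity of $d$ between distinct points, and both remain valid for outputs anywhere in $\mathbb R^k$. For example, when $\pi\neq\rho$, adding $\pi-\rho$ to every prediction is unsafe, with or without clipping.

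### 6.2 General Prior Adjustment

The exact requirement on the loss is that underestimating a probability by more than a fixed factor must have a cost proportional to that probability, however small it is.

**Definition 14** (Log-Steep Loss). *A BLF is log-steep if for every $r>1$ there is a $c_r>0$ such that*

$$d(s,q)\ge c_r\,(q_j-rs_j)\qquad\text{for all }s\in\Delta^\circ,\ q\in\Delta\text{ and all }j.$$

Log loss is log-steep with $c_r=\log r$, because

$$\mathrm{KL}(q\|s)\ge q_j\log\frac{q_j}{s_j}-q_j+s_j\ge q_j\log r-(r-1)s_j$$

and $r-1\le r\log r$. So is every BLF which dominates a positive multiple of log loss. Examples are the sum of log loss and any other BLF, and the rules with $\phi(s)=-\sum_js_j^\gamma$ for $0<\gamma<1$.

BGA exploits a known linear constraint on the test labels, namely their average. An adjusted classifier supplies a different one. Define

$$R(s,q)=1-\langle w,s\rangle\sum_j\frac{q_j}{w_j}.$$

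Then every adjusted classifier satisfies

$$\mathbb E_{test}[R(S,Y)]=\mathbb E\big[w_Y-\langle w,S\rangle\big]=0.\tag{9}$$

Projecting onto this constraint would require test data to find the Lagrange multiplier. The following procedure fixes the multiplier in advance.

**Definition 15** (General Prior Adjustment (GPA)). *Given a BLF $d$, weights $w$ and a strength $\eta>0$, define*

$$\alpha_\eta(s)=\arg\min_{a\in\Delta}\ \big(d(s,a)-\eta R(s,a)\big).$$

This is a strictly convex minimization in $k$ variables. Its solution is unique and continuous in $s$. The next theorem says that if any blind adjusters work for all shifts, then GPA does.

**Theorem 16.** *For a BLF $d$, the following are equivalent.*

*(a) For every $\pi\ne\rho$, there is a safe blind adjuster other than the identity.*

*(b) The loss $d$ is log-steep.*

*(c) For every $\pi\ne\rho$ and every sufficiently small $\eta>0$, GPA maps $\Delta^\circ$ into $\Delta^\circ$, and every adjusted classifier has*

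$$G\ \ge\ \tfrac12\,\mathbb E_{test}\big[d(S,\alpha_\eta(S))\big]\ >\ 0 .$$

*Proof.* Clearly (c) implies (a).

*(a) implies (b).* We treat $j=1$, as the other classes are handled in the same way. Fix $r>1$ and take the weights $(r,1,\dots,1)$. By (a), inequality (8) holds for some $\lambda$ whose entries are not all equal.

We first show that $\lambda_i=\lambda_l$ for distinct $i,l\ge2$. Let $z=e_i-e_l$. For $s\in\Delta^\circ$ and $0<\varepsilon<\min(s_i,s_l)$,

$$B(s,s+\varepsilon z)\le d(s,s+\varepsilon z)+d(s,s-\varepsilon z)=\phi(s+\varepsilon z)+\phi(s-\varepsilon z)-2\phi(s).$$

The two ends are continuous in $s$, so their inequality extends to the open edge between $e_i$ and $e_l$. On this edge the left side equals $\varepsilon(\lambda_i-\lambda_l)$. The restriction of $\phi$ to the edge is convex, so it is differentiable at some point, and there the right side is $o(\varepsilon)$. Hence $\lambda_i\le\lambda_l$, and equality follows by symmetry.

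We may therefore take $\lambda=\mu e_1$ with $\mu\ne0$. Then (8) reads

$$d(s,q)\ge\frac\mu r\big(q_1-rs_1+(r-1)s_1q_1\big).$$

At $q=s$ the bracket equals $-(r-1)s_1(1-s_1)<0$, which forces $\mu>0$. So (b) holds with $c_r=\mu/r$.

*(b) implies (c).* We first reverse the roles of $s$ and $q$ in Definition 14. Let $m=(s+q)/2$. Applying (2) with $a=m$ and using $q-m=m-s$ gives

$$d(s,q)\ge\langle m-s,\nabla\phi(m)-\nabla\phi(s)\rangle=d(s,m)+d(m,s)\ge d(m,s).$$

Applying log-steepness to $d(m,s)$ with the ratio $2r/(r+1)>1$ yields

$$d(s,q)\ge c'_r\,(s_j-rq_j),\qquad c'_r=\frac{c_{2r/(r+1)}}{r+1}.$$

Next we bound $R$ by $d$. Write $R(s,q)=\sum_{j,l}q_js_l(1-w_l/w_j)$. Terms with $w_j=w_l$ vanish. For a pair with $w_j>w_l$, put $r=\sqrt{w_j/w_l}$. The terms $(j,l)$ and $(l,j)$ add up to

$$(1-r^{-2})\big[s_l(q_j-rs_j)+rs_j(s_l-rq_l)\big]\le\Big(\frac1{c_r}+\frac r{c'_r}\Big)d(s,q).$$

Summing over pairs gives a constant $\Lambda>0$ with

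$$R(s,q)\le\Lambda\,d(s,q)\qquad\text{for all }s\in\Delta^\circ,\ q\in\Delta.\tag{10}$$

Take any $0<\eta\le1/(2\Lambda)$.

We now show that the minimizer lies in $\Delta^\circ$. Let $z\in\Delta$ have $z_j=0$, let $u\in\Delta^\circ$, and put $s_t=(1-t)z+tu$. Log-steepness gives $d(s_t,s_{3t})\ge c_2u_jt$. By Lemma 12, the derivative of $\phi(s_t)$ tends to $-\infty$ as $t\downarrow0$. The objective of GPA is $\phi$ plus an affine function, so $z$ does not minimize it.

At $a=\alpha_\eta(s)\in\Delta^\circ$, the first-order condition states that for all $q\in\Delta$,

$$\langle q-a,\nabla\phi(a)-\nabla\phi(s)\rangle=\eta\big(R(s,q)-R(s,a)\big).$$

Since $\pi\ne\rho$, the function $R(s,\cdot)$ is not constant, so $a\ne s$. Substituting into (2) and using (10),

$$d(s,q)-d(a,q)=d(s,a)-\eta R(s,a)+\eta R(s,q)\ \ge\ \tfrac12d(s,a)+\eta R(s,q).$$

Put $(s,q)=(S,Y)$ and take test expectations. The last term vanishes by (9), which proves (c). □

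For the examples above, the strength need not depend on the shift. By the Cauchy–Schwarz and Jensen inequalities,

$$R(s,q)\le1-\Big(\sum_j\sqrt{s_jq_j}\Big)^2\le-2\log\sum_j\sqrt{s_jq_j}\le\mathrm{KL}(q\|s).$$

So if $d(s,q)\ge\kappa\,\mathrm{KL}(q\|s)$ for some $\kappa>0$, then $\eta=\kappa/2$ works for every $\pi$.

## 7 Conclusion

PPA is usually justified by assuming that the classifier is calibrated. For log loss, the correct assumption is only that it is adjusted on the training distribution. Under that assumption, the gain is at least that of the Bayes optimal classifier, and an error in the new class distribution causes at most second-order harm.

This is special to log loss, and the limitation goes beyond PPA. With a batch of test predictions, BGA gives every proper scoring rule an adjuster that cannot increase loss. Without the batch, adjusted classifiers can be safely corrected for every shift exactly when the rule is log-steep, and then GPA does so. For Brier score and all other bounded rules, the only safe choice is to leave the predictions unchanged.

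These results concern expected loss, and the negative ones are worst-case statements. No experiments were run, and it is not claimed that PPA usually increases Brier score in practice. Two questions remain. Which unbounded rules besides log loss allow PPA to be certified for all shifts by finitely many tests? For a bounded rule, how much gain becomes available if a small worst-case harm is tolerated?

## References

[Alexandari et al., 2020] Alexandari, A., Kundaje, A., and Shrikumar, A. (2020). Maximum likelihood with bias-corrected calibration is hard-to-beat at label shift adaptation. In *ICML*. arXiv:1901.06852.

[Chen and Teboulle, 1993] Chen, G. and Teboulle, M. (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543.

[Elkan, 2001] Elkan, C. (2001). The foundations of cost-sensitive learning. In *IJCAI*.

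[Garg et al., 2020] Garg, S., Wu, Y., Balakrishnan, S., and Lipton, Z. C. (2020). A unified view of label shift estimation. In *NeurIPS*. arXiv:2003.07554.

[Gopalan et al., 2022] Gopalan, P., Kim, M. P., Singhal, M., and Zhao, S. (2022). Low-degree multicalibration. In *COLT*.

[Heiser, 2018] Heiser, T. J. T. (2018). *Dataset Shift and the Adjustment of Probabilistic Classifiers*. Master's thesis, University of Tartu.

[Heiser et al., 2019] Heiser, T. J. T., Allikivi, M.-L., and Kull, M. (2019). Shift happens: Adjusting classifiers. In *ECML PKDD*. arXiv:2111.02529.

[Kemperman, 1968] Kemperman, J. H. B. (1968). The general moment problem, a geometric approach. *Annals of Mathematical Statistics*, 39(1):93–122.

[Kull and Flach, 2015] Kull, M. and Flach, P. (2015). Novel decompositions of proper scoring rules for classification: Score adjustment as precursor to calibration. In *ECML PKDD*, pages 68–85.

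[Menon et al., 2021] Menon, A. K., Jayasumana, S., Rawat, A. S., Jain, H., Veit, A., and Kumar, S. (2021). Long-tail learning via logit adjustment. In *ICLR*.

[Podkopaev and Ramdas, 2021] Podkopaev, A. and Ramdas, A. (2021). Distribution-free uncertainty quantification for classification under label shift. In *UAI*. arXiv:2103.03323.

[Rockafellar, 1970] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

[Rockafellar and Wets, 1998] Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer.

[Saerens et al., 2002] Saerens, M., Latinne, P., and Decaestecker, C. (2002). Adjusting the outputs of a classifier to new a priori probabilities: A simple procedure. *Neural Computation*, 14(1):21–41.

[Šipka et al., 2022] Šipka, T., Šulc, M., and Matas, J. (2022). The hitchhiker's guide to prior-shift adaptation. In *WACV*. arXiv:2106.11695.

[Sun et al., 2023] Sun, Z., Song, D., and Hero, A. (2023). Minimum-risk recalibration of classifiers. In *NeurIPS*. arXiv:2305.10886.
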